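# A Faster Convergence Bound for Random Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Random policy iteration solves a Markov decision process (MDP) by switching each improvable state with probability one half. For $n$ states and two actions, Mansour and Singh bounded its number of iterations by $O(2^{0.78n})$, whatever the discount factor. Hansen, Paterson and Zwick lowered the bound to about $(3/2)^n$. We prove that the expected number of iterations is $O((1+\frac{2}{3\sqrt3})^n)=O(1.385^n)$. For $k$ actions, and any rule that selects the improving actions from the current value function, we lower the base of the exponential from $(1+o(1))k/2$ to $(1+o(1))k/3$. Both results follow from an inequality for geometric means over the sets of policies that can be reached in one iteration.

## 1 Introduction

Planning in a stochastic environment is commonly modeled by an MDP, and policy iteration (PI) [8] is one of the standard methods for solving it. PI evaluates a policy, finds the states at which another action would do better, and changes the action at some of them. *Greedy* PI changes all of these states. *Random* PI tosses a fair coin for each one.

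For a fixed discount factor, greedy PI is strongly polynomial [15]. For an unrestricted discount factor it can take exponentially many iterations, even on deterministic MDPs [16]; the first exponential lower bound, for undiscounted criteria, is due to Fearnley [2]. Our subject is upper bounds that depend only on the number of states $n$ and the number of actions $k$.

The first non-trivial bounds of this kind are due to Mansour and Singh [10]. For greedy PI they obtained $O(k^n/n)$, and Hollanders et al. [7] later reduced the constant. Their strongest bounds were for random PI: $O(2^{0.78n})$ for two actions, and $O(((1+2/\log k)k/2)^n)$ for $k$ actions. Hansen, Paterson and Zwick [5], who call the algorithm Random-Jump, improved the two-action bound to $O(n^5(3/2)^n)$. They worked with acyclic unique sink orientations of cubes, which include two-action MDPs without ties. To our knowledge these are the best previous bounds for random PI; see [4, Section 2.4] for a survey.

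We improve both bounds for random PI by exponential factors. On every two-action MDP, with or without ties, the expected number of iterations is at most
$$250\left(1+\frac{2}{3\sqrt3}\right)^n\le 250\cdot 1.385^n .$$
The same bound holds on acyclic unique sink orientations. For $k$ actions we prove a bound of $250\,c_k^n$, where $c_k=k/3+O(k^{0.37})$. It holds however the improving actions are chosen, provided that policies with the same value function lead to the same choice. We do not improve the bound for greedy PI.

Smaller bounds are known for some other algorithms. Choosing the improving actions at random gives a better dependence on large $k$ [9, 14], and algorithms of the Random-Facet type are subexponential (see [6]).

Mansour and Singh count separately the iterations with few improvable states, which are rare, and those with many, which rule out many policies. We keep their idea of charging a run to the part of the policy space that it passes. The new ingredient is that consecutive policies of a long run have almost the same distribution. We show that this can happen only in a part of the policy space that has at least constant weight, for a suitable weighting. The total weight then bounds the length of the run.

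Section 2 fixes the notation, and Section 3 describes the structure of the policy space. Section 4 reduces the running time to an inequality. Section 5 proves this inequality for two actions, and Section 6 for $k$ actions. Section 7 discusses what remains open.

## 2 Model

**Definition 1** *An MDP consists of states $S=\{1,\dots,n\}$, a set $A$ of $k\ge2$ actions, transition probabilities $P(s'|s,a)$, expected rewards $R(s,a)$, and a discount factor $0\le\gamma<1$. A policy is an element $\pi\in A^n$.*

The value function $V^\pi$ and the action values $Q^\pi$ are the unique solution of
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$
We write $\pi'\succ\pi$ if $V^{\pi'}\ge V^\pi$ at every state and $V^{\pi'}\ne V^\pi$. A policy is optimal if its value is at least that of every other policy at every state.

**Definition 2** *A class is a maximal set of policies with the same value function. For a class $C$, a policy $\pi\in C$ and a state $s$, the improving actions and the tied actions are*
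$$I_s(C)=\{a:Q^\pi(s,a)>V^\pi(s)\},\qquad B_s(C)=\{a:Q^\pi(s,a)=V^\pi(s)\}.$$
*The MDP has no ties if $|B_s(C)|=1$ for all $s$ and $C$.*

The function $V^\pi$ solves the equations of a policy $\pi'$ exactly when $\pi'(s)\in B_s(C)$ for all $s$. Hence $C=\prod_s B_s(C)$.

Logarithms are to base 2 unless indicated. We use three constants throughout:
$$\theta=\log_3 2\approx0.631,\qquad \alpha=\frac1{1-\theta}\approx 2.710,\qquad \lambda=\frac{2}{3\sqrt3}\approx0.3849 .$$
The exponents $1/\theta$ and $\alpha$ are Hölder conjugates, and
$$\theta\alpha=\alpha-1,\qquad 3^{\alpha-1}=2^\alpha,\qquad \lambda^{1-\alpha}=2^{1+\alpha/2}.$$

## 3 General Policy Iteration

Every form of PI rests on the following classical theorem (see [12, Section 6.4]).

**Theorem 1** *Let $\pi$ belong to the class $C$. If $\pi'\neq\pi$ and $\pi'(s)\in\{\pi(s)\}\cup I_s(C)$ for every $s$, then $\pi'\succ\pi$. The policy $\pi$ is optimal if and only if every $I_s(C)$ is empty.*

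When a state has several improving actions, the algorithm must choose one.

**Definition 3** *An action rule specifies an action $\ell_s(C)\in I_s(C)$ whenever $I_s(C)\ne\emptyset$. The box of a policy $\pi\in C$ is $X_C(\pi)=\prod_s X_s$, where $X_s=\{\pi(s),\ell_s(C)\}$ if $I_s(C)\neq\emptyset$, and $X_s=\{\pi(s)\}$ otherwise.*

With two actions there is only one action rule. With more actions, one may for example take the first action that maximizes $Q^\pi(s,\cdot)$. If there are no ties, every class is a single policy, so the choice may be any function of the current policy. From now on we fix an action rule.

The only other fact about MDPs that we need is the next lemma. It is a form of the outmap condition of Szabó and Welzl [13]; see also [7, Proposition 3].

**Lemma 2** *For any two distinct classes $C$ and $C'$ there is a state $s$ such that*
$$B_s(C')\cup I_s(C')\subseteq I_s(C)\quad\text{or}\quad B_s(C)\cup I_s(C)\subseteq I_s(C').\tag{1}$$

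**Proof:** Take $\pi\in C$ and $\pi'\in C'$, and let $\Delta=V^{\pi'}-V^\pi$. By symmetry we may assume that $\Delta$ has a positive maximum, attained at $s$. For every action $a$,
$$\big[Q^{\pi'}(s,a)-V^{\pi'}(s)\big]-\big[Q^{\pi}(s,a)-V^{\pi}(s)\big]=\gamma\sum_{s'}P(s'|s,a)\Delta(s')-\Delta(s)<0 .$$
So whenever the first bracket is nonnegative, the second is positive. $\square$

We say that a state satisfying (1) *separates* $C$ and $C'$. We now give each class a weight, which depends on two parameters $x,y>0$.

**Definition 4** *The weight of a class $C$ is $\omega(C)=\prod_s\omega_s(C)$, where*
$$\omega_s(C)=\begin{cases} y\,|B_s(C)| & \text{if } I_s(C)\neq\emptyset,\\ x+y\,(|B_s(C)|-1) & \text{if } I_s(C)=\emptyset.\end{cases}$$
*The weight $\omega(\mathcal F)$ of a set of classes is the sum of their weights.*

Without ties, the numbers of improving actions at the $n$ states are known to determine the policy [3, 14]. The next lemma is a weighted version of this fact.

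**Lemma 3** *The total weight of all classes is at most $(x+(k-1)y)^n$.*

**Proof:** Give a point of $\{0,\dots,k-1\}^n$ with $d$ nonzero coordinates the mass $x^{n-d}y^d$. The total mass is $(x+(k-1)y)^n$. To a class $C$ associate the set
$$\prod_s\big\{|I_s(C)|,\ \dots,\ |I_s(C)|+|B_s(C)|-1\big\},$$
whose mass is $\omega(C)$. If $s$ separates two classes, their $s$-th factors are disjoint. By Lemma 2 the associated sets are pairwise disjoint. $\square$

## 4 Counting Iterations

Random PI starts at any policy $\pi_0$ and draws $\pi_{t+1}$ uniformly from the box of $\pi_t$. Let $N$ be the first $t$ for which $\pi_t$ is optimal. As in [10], we count iterations that switch no state. Skipping them can only decrease $N$.

**Definition 5** *For $f:A^n\to[0,\infty)$, let $\|f\|=\sum_\pi f(\pi)$. For $\pi\in C$, let $G_C(\pi,f)$ be the geometric mean of $f$ over $X_C(\pi)$. For a class $C$ and a set $\mathcal F$ of classes, put*
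$$G(C,f)=\sum_{\pi\in C}G_C(\pi,f),\qquad G(\mathcal F,f)=\sum_{C\in\mathcal F}G(C,f).$$

We will choose $x$ and $y$ so that
$$G(\mathcal F,f)\le\omega(\mathcal F)^\theta\,\|f\|.\tag{2}$$
To see the use of this, think of $f$ as the distribution of the policy during a short stretch of the run, and of $\mathcal F$ as the classes passed during that stretch. Since one iteration changes $f$ little, $G(\mathcal F,f)$ should be comparable to $\|f\|$. Then (2) forces $\mathcal F$ to have at least constant weight. The next lemma makes this precise.

**Lemma 4** *Suppose that (2) holds for every set $\mathcal F$ of classes and every $f\ge0$. Let $c=x+(k-1)y$, and assume that $c\ge1+(k-1)/3$. Then, from every initial policy and for every integer $r\ge1$,*
$$E[N]\le250\,c^n\qquad\text{and}\qquad\Pr[N>500\,r\,c^n]\le2^{-r}.$$

**Proof:** Let $\nu(\pi)$ be the expected number of times $t\in\{0,\dots,N\}$ with $\pi_t=\pi$, and let $\nu(C)=\sum_{\pi\in C}\nu(\pi)$. By Theorem 1, an iteration that begins in a non-optimal class leaves it forever with probability at least $1/2$. So such a class has $\nu(C)\le2$. On the optimal class, $\nu$ is the distribution of $\pi_N$.

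Let $M=E[N]$. This is the sum of $\nu$ over the non-optimal policies, so it is finite. Since $c^3\ge k$, we have $1+n\log k\le1+3\log (c^n)\le250c^n$. We may therefore assume that
$$M\ge1+n\log k.\tag{3}$$

We first divide the classes into levels. List them as $C_1,C_2,\dots$ in an order consistent with $\succ$, with worse classes first. The optimal class is last. Give $C_q$, and each policy $\pi$ in it, the level
$$j(\pi)=\lfloor\nu(C_1)+\dots+\nu(C_{q-1})\rfloor .$$
The levels lie between $0$ and $M$, and the level never decreases during a run. Let $\mathcal L_i$ be the set of classes at level $i$. Since $\nu(C)\le2$ for every class, the total of $\nu$ over $\mathcal L_i$ is at most $3$. Define
$$f_i(\pi)=\begin{cases}2^{\,i-j(\pi)}\,\nu(\pi)&\text{if }j(\pi)\ge i,\\0&\text{otherwise,}\end{cases}$$
so that $\|f_i\|\le6$. We estimate $Y=\sum_{i=0}^{\lfloor M\rfloor}G(\mathcal L_i,f_i)$ in two ways.

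For the upper bound, there are at most $M+1\le2M$ levels. By (2), Hölder's inequality and Lemma 3,
$$Y\le6\sum_i\omega(\mathcal L_i)^\theta\le6\,(2M)^{1-\theta}c^{\theta n}.\tag{4}$$

For the lower bound, let $U$ be the set of non-optimal policies with $\nu(\pi)>0$. For $\pi\in U$ in the class $C$, write $g(\pi)=G_C(\pi,f_{j(\pi)})$. Every $\pi'\in X_C(\pi)$ has $\nu(\pi')>0$ and $j(\pi')\ge j(\pi)$. Putting $\varphi=\log\nu-j$ on the support of $\nu$, we get
$$\log\frac{g(\pi)}{\nu(\pi)}=\frac1{|X_C(\pi)|}\sum_{\pi'\in X_C(\pi)}\big(\varphi(\pi')-\varphi(\pi)\big).$$
The right side is the expected change of $\varphi$ in one iteration from $\pi$. Multiplying by $\nu(\pi)$ and summing gives
$$\sum_{\pi\in U}\nu(\pi)\log\frac{g(\pi)}{\nu(\pi)}=E\sum_{t<N}\big(\varphi(\pi_{t+1})-\varphi(\pi_t)\big)=E[\varphi(\pi_N)]-\varphi(\pi_0).$$
Now $-E[\log\nu(\pi_N)]$ is the entropy of $\pi_N$, which is at most $n\log k$. Also $j(\pi_N)\le M$ and $\varphi(\pi_0)\le1$. By (3), the last display is at least $-2M$. Jensen's inequality, with the probabilities $\nu(\pi)/M$ on $U$, yields
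$$Y\ge\sum_{\pi\in U}g(\pi)\ge M/4.\tag{5}$$

Combining (4) and (5), we get $(2M)^\theta\le48\,c^{\theta n}$. Since $48^{1/\theta}<500$, it follows that $M\le250c^n$.

Finally, by Markov's inequality, a run from any policy lasts more than $\lfloor500c^n\rfloor$ iterations with probability at most $1/2$. Applying this to $r$ consecutive blocks of iterations gives the tail bound. $\square$

We will prove (2) by removing one state at a time. What remains need not come from an MDP, so we work with slightly more general objects.

**Definition 6** *A cell $C$ on $m$ states specifies, for each $s\le m$, disjoint sets $B_s,I_s\subseteq A$ with $B_s\ne\emptyset$, and an action $\ell_s\in I_s$ if $I_s\neq\emptyset$. Its policies are the elements of $\prod_{s\le m}B_s$. A family of cells is separated if every two of its members satisfy (1) at some state.*

Boxes, weights and $G$ are defined for cells by the same formulas, with $f$ a function on $A^m$. By Lemma 2, every set of classes is a separated family. For $m=0$ a separated family has at most one member, whose weight is $1$, and (2) holds trivially. This is the base of both inductions below.

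Let $C^-$ be the *truncation* of $C$, obtained by deleting state $m$. For $z\in A^{m-1}$ write $f_a(z)=f(z,a)$. Since boxes are products, every policy $(z,a)$ of $C$ satisfies
$$G_C((z,a),f)=\begin{cases}G_{C^-}(z,f_a)&\text{if }I_m=\emptyset,\\ G_{C^-}\big(z,\sqrt{f_af_{\ell_m}}\big)&\text{if }I_m\neq\emptyset.\end{cases}\tag{6}$$
The next lemma identifies the subfamilies to which an inductive hypothesis applies.

**Lemma 5** *Let $\mathcal F$ be a separated family on $m\ge1$ states. In each of the following subfamilies, the truncations are distinct and form a separated family:*

*(a) the cells with $I_m=\emptyset$;*

*(b) for fixed actions $a\ne b$, the cells with $\{a,b\}\subseteq B_m\cup I_m$ and $\{a,b\}\cap B_m\neq\emptyset$.*

**Proof:** It suffices to show that state $m$ separates no two cells of the subfamily, since an earlier state must then do so. In (a), the nonempty set $B_m(C')$ cannot be contained in $I_m(C)=\emptyset$. In (b), the set $B_m(C')\cup I_m(C')$ contains $\{a,b\}$, and $I_m(C)$ does not. $\square$

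## 5 Random Policy Iteration

In this section $A=\{0,1\}$. The constant $\lambda$ comes from an inequality in two variables.

**Lemma 6** *If $u\ge v\ge0$, then $u^\alpha+\lambda^{1-\alpha}(uv)^{\alpha/2}\le(u+v)^\alpha$.*

**Proof:** The case $v=0$ is clear. Otherwise put $t=v/u\in(0,1]$. We must show that
$$\psi(t)=\frac{(1+t)^\alpha-1}{t^{\alpha/2}}\ge\lambda^{1-\alpha}.$$
Differentiating,
$$\psi'(t)=\frac\alpha2\,t^{-\alpha/2-1}\Big[1-(1-t)(1+t)^{\alpha-1}\Big].$$
The logarithm of $(1-t)(1+t)^{\alpha-1}$ is strictly concave on $[0,1)$. It vanishes at $t=0$, and also at $t=1/2$ because $(3/2)^{\alpha-1}=2$. So it is positive on $(0,1/2)$ and negative on $(1/2,1)$. The minimum of $\psi$ is therefore $\psi(1/2)=2^{1+\alpha/2}=\lambda^{1-\alpha}$. $\square$

We extend this to all dimensions by induction on the coordinates. Reductions of this type to one dimension are standard for inequalities on the cube; see, for example, [1].

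**Lemma 7** *Let $k=2$, $x=1$ and $y=\lambda$. Then (2) holds for every separated family $\mathcal F$ and every $f\geq 0$.*

**Proof:** We use induction on the number $m$ of states. Let $\mathcal F_0$ consist of the truncations of the cells with $I_m=\emptyset$. Let $\mathcal F_1$ consist of the truncations of the cells with $B_m\cup I_m=\{0,1\}$. Both families are separated, by Lemma 5. Denote their weights by $W_0$ and $W_1$, and define two functions on $A^{m-1}$:
$$g=\max(f_0,f_1),\qquad h=\sqrt{f_0f_1}.$$

A cell $C\in\mathcal F$ is of one of three kinds. We apply (6) to each.

1. If $|B_m|=1$ and $I_m=\emptyset$, then $\omega_m(C)=1$ and $C$ contributes to $\mathcal F_0$ only. We have $G(C,f)\le G(C^-,g)$.
2. If $|B_m|=|I_m|=1$, then $\omega_m(C)=\lambda$ and $C$ contributes to $\mathcal F_1$ only. We have $G(C,f)=G(C^-,h)$.
3. If $B_m=\{0,1\}$, then $\omega_m(C)=1+\lambda$ and $C$ contributes to both families. For a policy $z$ of $C^-$, consider the numbers $G_{C^-}(z,f_0)$ and $G_{C^-}(z,f_1)$. The larger is at most $G_{C^-}(z,g)$. The smaller is at most their geometric mean, which is $G_{C^-}(z,h)$. Hence $G(C,f)\le G(C^-,g)+G(C^-,h)$.

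It follows that $\omega(\mathcal F)=W_0+\lambda W_1$ and $G(\mathcal F,f)\le G(\mathcal F_0,g)+G(\mathcal F_1,h)$. Using in turn the inductive hypothesis, Hölder's inequality and Lemma 6,
$$\begin{aligned}
G(\mathcal F,f)&\le\sum_z\big(W_0^\theta\, g(z)+W_1^\theta\, h(z)\big)\\
&\le(W_0+\lambda W_1)^\theta\sum_z\big(g(z)^\alpha+\lambda^{1-\alpha}h(z)^\alpha\big)^{1/\alpha}\\
&\le\omega(\mathcal F)^\theta\sum_z\big(f_0(z)+f_1(z)\big)=\omega(\mathcal F)^\theta\|f\|.\qquad\square
\end{aligned}$$

This gives our main result.

**Theorem 8** *On every two-action MDP with $n$ states, and from every initial policy, the expected number of iterations of random policy iteration is at most*
$$250\left(1+\frac2{3\sqrt3}\right)^n .$$
*With probability $1-2^{-2^{\Omega(n)}}$ the number of iterations is $O(2^{0.47n})$.*

**Proof:** By Lemmas 2 and 7, Lemma 4 applies with $c=1+\lambda>4/3$. This gives the expectation. Since $c<1.385<2^{0.47}$, the second claim follows by taking $r=\lceil(2^{0.47}/c)^n\rceil$ in the tail bound. $\square$

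The proof also applies in the setting of [5]. An *acyclic unique sink orientation* is an acyclic orientation of the $n$-cube in which every face has exactly one sink. Random-Jump moves from a vertex to a uniformly random vertex of the face spanned by its outgoing edges.

**Corollary 9** *On every acyclic unique sink orientation of the $n$-cube, Random-Jump reaches the sink in at most $250(1+\lambda)^n$ expected steps.*

**Proof:** Regard each vertex $v$ as a class with $B_s=\{v_s\}$. Let $I_s=\{1-v_s\}$ if the edge in direction $s$ leaves $v$, and $I_s=\emptyset$ otherwise. Szabó and Welzl [13] showed that any two distinct vertices differ in some direction that is outgoing at exactly one of them. Such a direction satisfies (1), so this replaces Lemma 2.

The same condition shows that a face cannot have two sources. Thus $v$ is the only source of its box, and by acyclicity every vertex of the box is reachable from $v$. A topological order of the cube, which ends at the sink, therefore replaces the order obtained from Theorem 1. Lemmas 3, 4 and 7 use nothing else about MDPs. $\square$

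## 6 Multi-Action MDPs

With $k$ actions, the induction splits a family according to the pair of actions that a box uses at the last state. We therefore need a version of Lemma 6 that sums over all pairs. Put $p=\alpha/2$. Since $(9/4)^p=3$, we have $4/3<p<2$. For a nonnegative vector $q$ define
$$D(q)=\sum_{a<b}(q_aq_b)^p .$$
For three variables, part (a) of the next lemma is known from the literature on elementary inequalities (see, for example, [11]). We include a proof.

**Lemma 10** *Let $q$ be a nonnegative vector with sum $\sigma$ and largest entry $u$. Then*

*(a) $D(q)\le(\sigma/2)^\alpha$;*

*(b) $u^\alpha+\lambda^{1-\alpha}D(q)\le\sigma^\alpha$.*

**Proof:** We first reduce to three entries. Suppose that two entries $v\ge w>0$ are merged into the single entry $v+w$, and let $Z$ be the sum of the $p$-th powers of the other entries. This preserves $\sigma$, does not decrease $u$, and changes $D$ by
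$$Z\big[(v+w)^p-v^p-w^p\big]-(vw)^p .$$
The function $(1+t)^p-1-t^p$ is concave on $[0,1]$. It equals $0$ at $t=0$ and $2^p-2>1/2$ at $t=1$. So the bracket is at least $v^{p-1}w/2$, and merging does not decrease $D$ provided that
$$Z\ge2vw^{p-1}.\tag{7}$$
If there are at least four positive entries, (7) holds for the two smallest, because then $Z\ge2v^p$. It therefore suffices to prove both parts for three entries, some of which may be zero.

For (a), take a triple that maximizes $D$ for a given $\sigma>0$. If an entry is zero, the claim is the inequality of arithmetic and geometric means. Otherwise the three partial derivatives of $D$ are equal. With $K=\sum_aq_a^p$, this says that $Kt^{p-1}-t^{2p-1}$ has the same value at all three entries. This function is strictly concave for $t>0$, so two entries coincide. After scaling, $q=(1,1,t)$ and
$$\frac{D(q)}{\sigma^\alpha}=\frac{1+2t^p}{(2+t)^{2p}} .$$
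The derivative of this ratio has the sign of $t^{p-1}(2-t)-1$. The function $t^{p-1}(2-t)$ starts at $0$, increases until $t=2(p-1)/p<1$, and then decreases, taking the value $1$ at $t=1$. So the ratio first decreases, then increases until $t=1$, and then decreases again. It is at most the larger of its values at $0$ and $1$. These are $2^{-\alpha}$ and $3^{1-\alpha}$, which are equal. This proves (a).

For (b), suppose first that $u\le\sigma/2$. By (a), the left side is at most $(1+\lambda^{1-\alpha})(\sigma/2)^\alpha$. This is at most $\sigma^\alpha$, by Lemma 6 with both variables equal to $\sigma/2$.

Now suppose that $u>\sigma/2$. Scale the entries to $1\ge v\ge w$, so that $v+w<1$. If $w=0$, Lemma 6 applies directly. If $w>0$, then $v^3w\le27/256$, and so $vw^{p-1}\le vw^{1/3}<1/2$. Thus (7) holds with $Z=1$. We merge $v$ and $w$ and apply Lemma 6. $\square$

We use two choices of weights. The first is for MDPs without ties, and the second is for all MDPs. Let
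$$\rho=\left(\frac{k-1}3\right)^\theta=\frac{(k-1)^\theta}2 .$$

**Lemma 11** *Inequality (2) holds for a separated family $\mathcal F$ and every $f\ge0$ in each of the following cases:*

*(a) $x=1$, $y=\lambda$, and every set $B_s$ of every cell is a singleton;*

*(b) $x=(1+\rho)^{1/(\alpha-1)}$ and $y=\frac13(1+1/\rho)^{1/(\alpha-1)}$.*

**Proof:** We again use induction on $m$. Let $\mathcal F_0$ consist of the truncations of the cells with $I_m=\emptyset$. For $a<b$, let $\mathcal F_{ab}$ consist of the truncations of the cells in which one of $a,b$ is $\ell_m$ and the other lies in $B_m$. All these families are separated, by Lemma 5. Put $W_0=\omega(\mathcal F_0)$ and $W_1=\sum_{a<b}\omega(\mathcal F_{ab})$. A cell with $I_m\ne\emptyset$ contributes to exactly $|B_m|$ of the families $\mathcal F_{ab}$, so
$$xW_0+yW_1\le\omega(\mathcal F).\tag{8}$$

Write $q(z)=(f_a(z))_{a\in A}$. By (6), the inductive hypothesis and Hölder's inequality, the cells with $I_m\ne\emptyset$ contribute to $G(\mathcal F,f)$ the amount
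$$\sum_{a<b}G\big(\mathcal F_{ab},\sqrt{f_af_b}\big)\le\sum_z\sum_{a<b}\omega(\mathcal F_{ab})^\theta\sqrt{f_a(z)f_b(z)}\le W_1^\theta\sum_zD(q(z))^{1/\alpha}.\tag{9}$$

In case (a), let $g=\max_af_a$. The cells with $I_m=\emptyset$ contribute at most $G(\mathcal F_0,g)\le W_0^\theta\|g\|$. Adding (9) and applying Hölder's inequality gives
$$G(\mathcal F,f)\le(W_0+\lambda W_1)^\theta\sum_z\big(g(z)^\alpha+\lambda^{1-\alpha}D(q(z))\big)^{1/\alpha}.$$
By (8) and Lemma 10(b), this is at most $\omega(\mathcal F)^\theta\|f\|$.

In case (b), the cells with $I_m=\emptyset$ contribute at most $\sum_aG(\mathcal F_0,f_a)\le W_0^\theta\|f\|$. By Lemma 10(a), the right side of (9) is at most $W_1^\theta\|f\|/2=(W_1/3)^\theta\|f\|$. Hölder's inequality gives
$$W_0^\theta+(W_1/3)^\theta\le(xW_0+yW_1)^\theta\big(x^{1-\alpha}+(3y)^{1-\alpha}\big)^{1/\alpha}.$$
The last factor is $1$, because $x^{1-\alpha}=1/(1+\rho)$ and $(3y)^{1-\alpha}=\rho/(1+\rho)$. Now (8) completes the induction. $\square$

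**Theorem 12** *On every MDP with $n$ states and $k$ actions, for every action rule and every initial policy, the expected number of iterations of random policy iteration is at most $250\,c_k^n$, where*
$$c_k=\left(1+\frac{(k-1)^{\theta}}2\right)^{1/\theta}=\frac k3+O(k^{0.37}).$$
*For every integer $r\geq1$, the probability of more than $500\,r\,c_k^n$ iterations is at most $2^{-r}$. If the MDP has no ties, both statements also hold with $c_k$ replaced by $1+\frac{2(k-1)}{3\sqrt3}$.*

**Proof:** Take $x$ and $y$ as in Lemma 11(b). Since $(k-1)/3=\rho^{1/\theta}$ and $1/\theta=1+1/(\alpha-1)$, we have $(k-1)y=\rho x$. Hence
$$x+(k-1)y=(1+\rho)^{1/\theta}=c_k .$$
This is at least $1+\rho^{1/\theta}=1+(k-1)/3$, so Lemma 4 applies. The asymptotic formula follows from $c_k=\frac{k-1}3(1+1/\rho)^{1/\theta}$ and $1-\theta<0.37$. If there are no ties, use Lemma 11(a) instead, noting that $\lambda>1/3$. $\square$

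For $k=10$, for example, the base in [10] is about $8.01$. Theorem 12 gives about $5.70$ in general and about $4.46$ without ties.

## 7 Conclusion

We have lowered the base in the bound for random policy iteration from $3/2$ to less than $1.385$ for two actions, and from about $k/2$ to about $k/3$ for $k$ actions. When $k\ge3$ and the MDP has ties, we require policies with the same value function to be offered the same improving actions. Mansour and Singh do not need this condition, and we do not know how to remove it.

We do not claim that the bounds are tight. For two actions, however, no other choice of $x$ and $y$ in (2) gives a smaller base. To see this, let $n$ be a multiple of 3, and take $n$ absorbing states in which action $0$ pays more than action $1$. The optimal policy and its indicator function show that (2) requires $x\ge1$. Next let $\mathcal F$ consist of the policies with exactly $2n/3$ ones, and let $f$ be the product distribution that gives action $1$ probability $1/3$. Then
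$$G(\mathcal F,f)=\binom n{n/3}\left(\frac4{27}\right)^{n/3}\ge\frac1{n+1},\qquad\omega(\mathcal F)\le\left(\frac{27xy^2}4\right)^{n/3}.$$
If (2) holds for all $n$, we must have $xy^2\ge4/27=\lambda^2$. Together with $x\ge1$, this gives $x+y\ge1+\lambda$. A smaller base would therefore need more than a change of these weights.

The method gives no improvement for greedy policy iteration, which moves to one corner of the box and so does no averaging. Whether its $O(2^n/n)$ bound can be improved by an exponential factor on two-action MDPs remains open.
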